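Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# The best exponent of ℓ¹-penalized M-estimation in trigonometric regression with infinite-variance noise

**Abstract**

In this Note, we determine how far an ℓ¹-penalized M-estimator can be improved by the choice of its contrast. We consider regression on $n$ equispaced points in the trigonometric basis, with i.i.d. symmetric errors whose density is of order $(1+|x|)^{-1-a}$, $0<a<2$. On the unit ball of $\ell^{2/(2s+1)}$, $0<s<1/2$, every deterministic contrast of the residuals, convex or not, with any deterministic tuning, has worst-case squared error at least of order $n^{-4s/(4-a+2as)}$. A tuned Huber contrast attains this rate up to a logarithmic factor. The rate is slower by a power of $n$ than the Gaussian one, which remains attainable by other means. Under Cauchy noise, none of these M-estimators is uniformly consistent over functions with $n^{2/3}$ nonzero coefficients. For a convex contrast common to all observations, the lower bounds also allow any data-driven choice of contrast and tuning.

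**Résumé**

**Le meilleur exposant des M-estimateurs à pénalité ℓ¹ en régression trigonométrique avec bruit de variance infinie.** Pour un bruit symétrique de densité d'ordre $(1+|x|)^{-1-a}$, $0<a<2$, et une régularité $s<1/2$, aucun choix déterministe du contraste des résidus et du paramètre de lissage ne fait mieux que $n^{-4s/(4-a+2as)}$. Le contraste de Huber atteint cette vitesse à un facteur logarithmique près.

## 1. Introduction

Adding an ℓ¹ penalty to an empirical contrast is a standard way of obtaining adaptive estimators. Loubes [10] presents it as a general method, in which the contrast is chosen to suit the model. In regression, the class considered there is $\sum_j|\alpha_j|^{2/(2s+1)}\le M$, where the $\alpha_j$ are coefficients in an orthonormal basis. Under Gaussian noise, least squares gives the rate $n^{-2s/(2s+1)}$ up to a logarithm, for every $s>0$. For heavier tails one turns to a robust contrast, as in [11]. We ask whether some contrast always restores the Gaussian rate.

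In the trigonometric basis, with a symmetric noise density of order $(1+|x|)^{-1-a}$, $0<a<2$, the answer is yes for $s\ge1/2$ and no for $s<1/2$. In the second case the best exponent, over all deterministic contrasts of the residuals and all deterministic tunings, is
$$\frac{4s}{4-a+2as}<\frac{2s}{2s+1}.$$
The contrast may be discontinuous, take infinite values, vary with the design point, and depend on $n$, $s$ and the noise law. The penalized likelihood is therefore covered. Our upper and lower bounds differ by a logarithmic factor, which we do not remove.

Known guarantees for robust ℓ¹ methods with fixed design require sparsity below about $\sqrt n$ [13,14], or a condition that prevents sparse functions from concentrating on few design points [3,6]. The lower bound in [13] concerns asymmetric noise, and that in [4] uses specially built designs and noise laws. Both apply to all estimators, so they do not identify a loss due to the method. Such a loss is proved in [15] for least squares with a general separable penalty, on an ill-conditioned design. Here the design is orthonormal and it is the contrast that is arbitrary. We know of no earlier polynomial gap that holds for all contrasts. Our test functions are concentrated in both time and frequency, an obstruction familiar from [5]. The new ingredient is an exchange of residuals between samples, which needs no regularity of the contrast.

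Section 2 describes the estimators and proves a general lower bound. Section 3 derives the rates and shows that their exponents are attained.

## 2. A general lower bound for M-estimation with an ℓ¹ penalty

We observe
$$y_i=f_0(i/n)+\epsilon_i,\qquad i\in\mathbb Z_n .$$
Throughout, the $\epsilon_i$ are i.i.d. with a fixed symmetric density $p$ such that, for some $0<a<2$ and $c_1,c_2>0$,
$$c_1(1+|x|)^{-1-a}\le p(x)\le c_2(1+|x|)^{-1-a}.\tag{1}$$
The Cauchy law corresponds to $a=1$. In this section, constants depend only on $p$.

Identify a function with the vector of its values. Write $|f|_2$ for the Euclidean norm, $\|f\|_n=|f|_2/\sqrt n$ for the empirical norm, and $\langle\cdot,\cdot\rangle_n$ for the empirical scalar product. Let $\varphi_1,\dots,\varphi_n$ be the orthonormal basis formed by $1$, $\sqrt2\cos(2\pi lt)$ and $\sqrt2\sin(2\pi lt)$ for $1\le l<n/2$, together with $\cos(\pi nt)$ if $n$ is even. For $f=\sum\alpha_j\varphi_j$, put $\|f\|_1=\sum|\alpha_j|$. Then
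$$\|f\|_\infty\le\sqrt2\,\|f\|_1,\qquad \|f\|_1\le|f|_2.\tag{2}$$
If $f$ has at most $m$ nonzero coefficients, splitting the coefficients of $u$ along their support gives
$$\|f+u\|_1\ge\|f\|_1+\|u\|_1-2\sqrt m\,\|u\|_n.\tag{3}$$

Let $\gamma_i:\mathbb R\to(-\infty,+\infty]$ be deterministic Borel functions, and let $\lambda>0$ be deterministic. An *ℓ¹-penalized M-estimator* is a Borel map $y\mapsto\hat f(y)$ such that, for almost every $y$,
$$\hat f\in\arg\min_{f\in\mathbb R^n}\Big\{\frac1n\sum_i\gamma_i(y_i-f_i)+\lambda\|f\|_1\Big\},\tag{4}$$
with a finite minimum.

We test these estimators on a single narrow peak. Fix an integer $152\le m\le n$ and a height $h\ge1$. Put $k=\lceil75n/m\rceil$ and
$$g_i=h(1-|i|/k)_+,$$
where $|i|$ is the distance to $0$ in $\mathbb Z_n$. The support of $g$ has $N=2k-1$ points, and $n/m\le N\le152n/m$. Let $b$ be the projection of $g$ on the frequencies at most $d=\lfloor(m-1)/2\rfloor$. Denote by $g^j,b^j$ the translates by $j\in\mathbb Z_n$, and set
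$$r=\frac h{10}\sqrt{n/m}\le\frac{h\sqrt N}{10}.$$

**Lemma 1.** *Each $b^j$ has at most $m$ nonzero coefficients, all bounded by $108h/m$ in absolute value. Moreover,*
$$\|b^j-tg^j\|_1\le(1.02-t)h\quad\text{for }0\le t\le1,\tag{5}$$
$$\|b^j+u\|_1\ge\|u\|_1+0.49h\quad\text{for }|u|_2\le r.\tag{6}$$

*Proof.* We have $g_i=\sum_{-n/2<l\le n/2}w_l\cos(2\pi li/n)$, where
$$w_0=\frac{hk}n,\qquad w_l=\frac h{nk}\,\frac{\sin^2(\pi lk/n)}{\sin^2(\pi l/n)}\le\min\Big(\frac{hk}n,\frac{hn}{4kl^2}\Big).$$
The coefficients of $b^j$ are thus bounded by $\sqrt2hk/n\le108h/m$. The $w_l$ are nonnegative with sum $h$. Since $d\ge m/3$,
$$\sum_{|l|>d}w_l\le\frac{hn}{2kd}\le0.02h.$$
Each translate of one of these cosines has ℓ¹ norm at most $1$, which gives (5). Finally, $\|b^j\|_1\ge\|b^j\|_\infty/\sqrt2\ge0.98h/\sqrt2\ge0.69h$, so (6) follows from (3). ∎

**Theorem 1.** *Assume (1), and let $152\le m\le n$, $h\ge1$ and $\kappa=nh^a/m^2$.*

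(i) *Every ℓ¹-penalized M-estimator satisfies*
$$\frac1n\sum_{j\in\mathbb Z_n}\mathbf P_{f_0=b^j}\Big(\|\hat f-f_0\|_n^2\le\frac{h^2}{100m}\Big)\le C\kappa^{1/2}.$$

(ii) *Let $f_0=b$. Outside an event of probability at most $C\kappa^{1/3}$, the following holds simultaneously for all convex $\gamma:\mathbb R\to\mathbb R$ and all $\lambda>0$: every minimizer in (4) with $\gamma_i\equiv\gamma$ satisfies $\|\hat f-f_0\|_n^2>h^2/(100m)$.*

The idea is as follows. Removing the peak lowers the ℓ¹ norm by about $h$ and creates about $N$ residuals of size $h$. To keep the peak, the contrast must charge about $h/N$ for each of them, in the units of the penalty. But the noise itself produces about $nh^{-a}$ residuals of that size. Fitting these would save $(h/N)nh^{-a}$, at a cost of only $h(nh^{-a})^{1/2}$ by (2). The saving exceeds the cost when $\kappa$ is small.

*Proof of (i).* After rescaling the $\gamma_i$, the criterion is
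$$F_y(f)=\sum_i\gamma_i(y_i-f_i)+\|f\|_1.$$
Let $U$ be uniform on $\mathbb Z_n$ and independent of $\epsilon$. Put $Y=b^U+\epsilon$ and $u=\hat f(Y)-b^U$, and let $I$ be the support of $g^U$. We must bound $\omega=\mathbf P(G)$, where $G=\{|u|_2\le r\}$.

*Step 1: an error vector independent of the location.* Consider the vectors $\hat f(b^j+\epsilon)-b^j$, $j\in\mathbb Z_n$. Among those of Euclidean norm at most $r$, let $u^\circ$ be the first that minimizes $F_\epsilon$. Put $u^\circ=0$ if there is none. Since $u^\circ$ depends only on $\epsilon$,
$$\mathbf E|u^\circ\mathbf 1_I|_2^2\le r^2N/n.\tag{7}$$
On $G$, the vector $u$ is one of the candidates. Hence $F_\epsilon(u^\circ)$ is finite and, by (6),
$$F_Y(\hat f)\ge F_\epsilon(u)+0.49h\ge F_\epsilon(u^\circ)+0.49h.\tag{8}$$

*Step 2: borrowing residuals from other samples.* Let $T$ be uniform on $[0.9,1]$, independent of $(\epsilon,U)$. For $0\le\theta\le h$, the density of $\epsilon_i+T\theta$ at $x$ is at most $C_1h^ap(x)$, for a constant $C_1\ge1$. Indeed, if $\theta\le(1+|x|)/2$, then $p(x-T\theta)\le Cp(x)$ by (1). Otherwise the density is at most $10/\theta$, while $p(x)\ge c_1(2\theta)^{-1-a}$.

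Put $X_i=\epsilon_i+Tg_i^U$ and
$$\beta=C_1h^aN/n,\qquad \eta=N\beta\le C\kappa .$$
Conditioning on $U$ gives
$$\mathbf P(i\in I,\ X_i\in dx)\le\beta\,p(x)\,dx.\tag{9}$$
We shall prove that $\omega^2\le144\eta$. We may therefore assume $\omega^2\ge8\beta$.

Let $\omega_i(x)=\mathbf P(G\mid\epsilon_i=x)$ and $B_i=\{x:\omega_i(x)<\omega/2\}$. The variables $\omega_i(\epsilon_i)-\omega$ are the projections of $\mathbf 1_G-\omega$ on mutually orthogonal subspaces of $L^2$. Their variances thus sum to at most $\omega$, and Chebyshev's inequality gives $\sum_i\mathbf P(\epsilon_i\in B_i)\le4/\omega$. By (9), the event
$$G'=G\cap\{X_i\notin B_i\text{ for all }i\in I\}$$
has probability at least $\omega-4\beta/\omega\ge\omega/2$.

Let $Q_i(x,\cdot)$ be the conditional law of $u_i$ given $\epsilon_i=x$ under $\mathbf P(\cdot\mid G)$. Given $(\epsilon,U,T)$, draw each $Z_i$ from $Q_i(X_i,\cdot)$. Put $D=\omega/(2\beta)$. Outside $B_i$ we have $D\beta\le\omega_i$, so (9) yields the inequality between measures
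$$D\,\mathbf P\big(G',\ i\in I,\ (X_i,Z_i)\in\cdot\,\big)\le\mathbf P\big(G,\ (\epsilon_i,u_i)\in\cdot\,\big).\tag{10}$$
In particular, $\mathbf E\,\mathbf 1_{G'}|Z\mathbf 1_I|_2^2\le\omega r^2/D=2\beta r^2$. Set $W=\mathbf 1_{G'}|(Z-u^\circ)\mathbf 1_I|_2$. Using (7) and $N/n\le\beta$, we get
$$(\mathbf EW^2)^{1/2}\le(1+\sqrt2)\,r\sqrt\beta\le h\sqrt\eta/4.\tag{11}$$

Write $\hat R_i=\epsilon_i-u_i$ for the fitted residuals, and put $R_i=X_i-Z_i$ and $R_i^\circ=\epsilon_i-u_i^\circ$. On $G'\cap\{i\in I\}$, both $\gamma_i(R_i)$ and $\gamma_i(R_i^\circ)$ are almost surely finite, by (10) and Step 1. We now bound
$$\Delta=\mathbf E\,\mathbf 1_{G'}\sum_{i\in I}\big[\gamma_i(R_i)-\gamma_i(R_i^\circ)\big]_+$$
from both sides.

*Step 3: removing the peak.* Consider
$$f'=u^\circ+b^U-Tg^U+(Z-u^\circ)\mathbf 1_I .$$
Its residuals are $R_i$ on $I$ and $R_i^\circ$ elsewhere. By (2) and (5), on $G'$,
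$$F_Y(f')\le F_\epsilon(u^\circ)+\sum_{i\in I}\big[\gamma_i(R_i)-\gamma_i(R_i^\circ)\big]+0.12h+W.$$
Since $F_Y(f')\ge F_Y(\hat f)$, (8) shows that the sum is at least $h/3-W$. By (11) and the Cauchy–Schwarz inequality,
$$\Delta\ge\frac{h\omega}6-\frac h4\sqrt{\omega\eta}.\tag{12}$$

*Step 4: fitting the outliers.* By (10), the first marginal of
$$\nu_i=D\,\mathbf P\big(G',\ i\in I,\ (R_i,R_i^\circ)\in\cdot\,\big)$$
is dominated by $\mu_i=\mathbf P(G,\ \hat R_i\in\cdot\,)$. Hence $\nu_i(dx,dx')=\mu_i(dx)K_i(x,dx')$ for a sub-probability kernel $K_i$. On $G$, mark each index $i$ with probability $K_i(\hat R_i,\mathbb R)$. If $i$ is marked, draw $\tilde R_i$ from the normalized kernel. Then
$$\mathbf P\big(G,\ i\text{ marked},\ (\hat R_i,\tilde R_i)\in\cdot\,\big)=\nu_i.$$

Modify $\hat f$ so that its residual becomes $\tilde R_i$ at each marked index where this lowers $\gamma_i$. The minimality of $\hat f$ and (2) give, on $G$,
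$$\sum_{i\text{ marked}}\big[\gamma_i(\hat R_i)-\gamma_i(\tilde R_i)\big]_+\le\Big(\sum_{i\text{ marked}}(\hat R_i-\tilde R_i)^2\Big)^{1/2}.$$
Taking expectations and using the Cauchy–Schwarz inequality, we obtain
$$D\Delta\le\Big(\omega D\ \mathbf E\,\mathbf 1_{G'}\sum_{i\in I}(R_i-R_i^\circ)^2\Big)^{1/2}.$$
Now $R_i-R_i^\circ=Tg_i^U-(Z_i-u_i^\circ)$ and $\omega/D=2\beta\le\omega/4$. Therefore (11) gives
$$\Delta\le\sqrt{2\beta}\,\Big(h\sqrt{\omega N}+\frac{h\sqrt\eta}4\Big)\le\Big(\sqrt2+\frac18\Big)h\sqrt{\omega\eta}.$$
Together with (12), this yields $\omega/6\le2\sqrt{\omega\eta}$. Thus $\omega^2\le\omega\le144\eta$. ∎

*Proof of (ii).* Keep the normalization of the criterion and the definition of $\eta$, and let $I$ be the support of $g$. We may assume that $\eta$ is smaller than a suitable constant. Put $\theta=\eta^{1/3}$.

With probability at least $1-\theta$,
$$1+\#\{j:\epsilon_j>x\}\ge\theta n\,\mathbf P(\epsilon_1>x)\quad\text{for all }x.\tag{13}$$
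To see this, let $V_{(l)}$ be the order statistics of the uniform variables $\int_{\epsilon_j}^\infty p$, with $V_{(n+1)}=1$. Their spacings are exchangeable, so $V_{(l)}/l$ is a reverse martingale with mean $1/(n+1)$. By Doob's inequality, $\max_lV_{(l)}/l\le1/(\theta n)$ with probability at least $1-\theta$. This implies (13).

Suppose that (13) holds and that some convex $\gamma$ has a minimizer $\hat f=b+u$ with $|u|_2\le r$. The optimality conditions provide $z_i\in\partial\gamma(\hat R_i)$ such that
$$\sum_iz_i\hat f_i=\|\hat f\|_1,\qquad \Big|\sum_iz_iv_i\Big|\le\|v\|_1\quad\text{for all }v.$$
By (2), $|z|_2\le1$. By (6), $\sum_iz_ib_i\ge0.49h$, and then $\sum_iz_ig_i\ge0.47h$ by (5). Hence $\sum_{i\in I}(z_i)_+\ge0.47$.

For $x\ge h$, at most $r^2/x^2\le Nh^ax^{-a}\le\eta nx^{-a}$ coordinates of $u$ exceed $x$. Applying (13) at $2x$, and using that $\eta=\theta^3$ is small, we get
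$$1+\#\{j:\hat R_j>x\}\ge c\,\theta nx^{-a}.$$
By convexity, $\hat R_j>\hat R_i$ implies $z_j\ge z_i$. Since $|z|_2\le1$, it follows that
$$(z_i)_+\le(c\theta n)^{-1/2}\max(h,\hat R_i)^{a/2}.$$
Hölder's inequality gives $\sum_{i\in I}|u_i|^{a/2}\le Nh^{a/2}$. Consequently,
$$0.47\le(c\theta n)^{-1/2}\sum_{i\in I}\big(2h^{a/2}+|\epsilon_i|^{a/2}\big).$$
The right-hand side depends only on the noise. Since $\mathbf E|\epsilon_1|^{a/2}<\infty$, its expectation is at most $C\sqrt{\eta/\theta}=C\theta$. Markov's inequality concludes the proof. ∎

## 3. Application to rates of convergence

We consider the classes
$$\mathcal B(s)=\Big\{f:\sum_j|\alpha_j|^{2/(2s+1)}\le1\Big\},\qquad \mathcal S(m)=\big\{f:\#\{j:\alpha_j\ne0\}\le m\big\}.$$
To treat them together, let $\mathcal A(m,\lambda)$ be the set of $f_0$ having an approximation $f_\star\in\mathcal S(m)$ with $\|f_0-f_\star\|_n\le\lambda\sqrt m$. Keeping the $m$ largest coefficients of $f_0\in\mathcal B(s)$ leaves an error at most $m^{-s}$. Thus
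$$\mathcal B(s)\subset\mathcal A(m,\lambda)\quad\text{if }m^{-s}\le\lambda\sqrt m.\tag{14}$$
Constants may now also depend on $s$ and on the probability level $\delta$.

### 3.1. Huber's contrast

Let $\psi_\tau(x)=\max(-\tau,\min(x,\tau))$. Huber's estimator $\hat f_{\tau,\lambda}$ is given by (4) with $\gamma_i(x)=\int_0^x\psi_\tau$. Fix $\sigma\ge1$ with $\mathbf P(|\epsilon_1|>\sigma)\le1/100$, and put
$$S=\{i:|\epsilon_i|>\sigma\},\qquad q=\lfloor n/\log^5n\rfloor.$$
Let $E(\tau,\lambda)$ be the event that every $v$ with $\|v\|_1\le\lambda q$ satisfies
$$|\langle\psi_\tau(\epsilon),v\rangle_n|\le\frac\lambda4\|v\|_1,\qquad \|v\mathbf 1_S\|_n^2\le\frac18\|v\|_n^2+\frac\lambda8\|v\|_1.\tag{15}$$

**Lemma 2.** *There is a constant $c_0$ such that $\mathbf P(E(\tau,\lambda))\to1$ whenever $1\le\tau^a\le n/\log n$ and $\lambda^2\ge c_0\tau^{2-a}(\log n)/n$.*

*Proof.* The $\psi_\tau(\epsilon_i)$ are centred and bounded by $\tau$, with variance at most $C\tau^{2-a}$. For $c_0$ large, Bernstein's inequality gives $\max_j|\langle\psi_\tau(\epsilon),\varphi_j\rangle_n|\le\lambda/4$ with probability at least $1-2/n$. This proves the first inequality.

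For the second, we use the restricted isometry theorem of [12], in the form of [7, Theorem 12.31]. It states that, if $i_1,\dots,i_L$ are independent and uniform on $\mathbb Z_n$ and $L\ge Cq\log^4n$, then with probability tending to one
$$\frac1L\sum_{l\le L}v_{i_l}^2\le\frac32\|v\|_n^2\quad\text{for all }v\in\mathcal S(q).$$
Take $L=\lceil n/50\rceil$. The set $S$ has the law of the range of a Poisson number of uniform draws, with mean $-n\log\mathbf P(|\epsilon_1|\le\sigma)\le n/99$. That number is at most $L$ with probability tending to one. Hence, with probability tending to one, $\|v\mathbf 1_S\|_n\le\|v\|_n/4$ on $\mathcal S(q)$.

Split a general $v$ into blocks $v^{(0)},v^{(1)},\dots$ of $q$ coefficients, in decreasing order of magnitude. Since $\|v^{(l+1)}\|_n\le\|v^{(l)}\|_1/\sqrt q$,
$$\|v\mathbf 1_S\|_n\le\tfrac14\big(\|v\|_n+\|v\|_1/\sqrt q\big).$$
Squaring gives the claim. ∎

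The next bound follows from the usual localization by convexity, as in [14].

**Proposition 1.** *Suppose $\max(2\sigma,18\lambda m)\le\tau\le\lambda q$ and $f_0\in\mathcal A(m,\lambda)$. On $E(\tau,\lambda)$, we have $\|\hat f_{\tau,\lambda}-f_0\|_n\le5\lambda\sqrt m$.*

*Proof.* Write $\hat f=\hat f_{\tau,\lambda}$ and $A=3\lambda\sqrt m$. Let $v=t(\hat f-f_\star)$, where $t$ is the largest number in $(0,1]$ for which $\|v\|_1\le\tau/3$. By (2), $\|v\|_\infty\le\tau/2$. The monotonicity of $\psi_\tau$, the optimality of $\hat f$ and (3) give
$$\langle\psi_\tau(y-f_\star-v),v\rangle_n\ge\langle\psi_\tau(y-\hat f),v\rangle_n\ge t\lambda\big(\|\hat f\|_1-\|f_\star\|_1\big)\ge\lambda\|v\|_1-2\lambda\sqrt m\,\|v\|_n.$$
The function $\psi_\tau$ is nondecreasing and 1-Lipschitz, and $\psi_\tau(\epsilon_i-v_i)=\psi_\tau(\epsilon_i)-v_i$ for $i\notin S$. The left-hand side is therefore at most
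$$\langle\psi_\tau(\epsilon),v\rangle_n-\|v\mathbf 1_{S^c}\|_n^2+\lambda\sqrt m\,\|v\|_n.$$
By (15),
$$\tfrac78\|v\|_n^2+\tfrac\lambda2\|v\|_1\le A\|v\|_n.$$
Hence $\|v\|_n\le8A/7$ and $\|v\|_1\le4A^2/(7\lambda)<\tau/3$. The last inequality forces $t=1$, and the result follows. ∎

For $\sqrt n\le m\le n/\log^6n$, choose
$$\tau=c_3\Big(\frac{m^2\log n}n\Big)^{1/a},\qquad\lambda=\frac\tau{18m},\tag{16}$$
where $c_3\ge18$ and $c_3^a\ge324c_0$. The conditions of Lemma 2 and Proposition 1 then hold for large $n$. With probability tending to one, uniformly on $\mathcal A(m,\lambda)$,
$$\|\hat f_{\tau,\lambda}-f_0\|_n^2\le\tau^2/m.\tag{17}$$

### 3.2. Smoothness classes

**Theorem 2.** *Assume (1). Let $0<s<1/2$ and $\rho=4s/(4-a+2as)$.*

(i) *For each $\delta\in(0,1)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every ℓ¹-penalized M-estimator satisfies*
$$\sup_{f_0\in\mathcal B(s)}\mathbf P\big(\|\hat f-f_0\|_n^2\ge c\,n^{-\rho}\big)\ge1-\delta.$$
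*The same holds if a common convex contrast $\gamma:\mathbb R\to\mathbb R$ and $\lambda$ are chosen from the data in any way.*

(ii) *For a deterministic choice of $(\tau,\lambda)$ depending on $n$, $s$ and $p$,*
$$\sup_{f_0\in\mathcal B(s)}\mathbf P\Big(\|\hat f_{\tau,\lambda}-f_0\|_n^2>C\Big(\frac{\log n}n\Big)^{\rho}\Big)\to0.$$

*Proof.* Put $\xi=2/(4-a+2as)$, so that $1/2<\xi<1$ and $\rho=2s\xi$.

For (i), take $m=\lceil(Kn)^\xi\rceil$ and $h=m^{1/2-s}/108$. For large $n$ we have $152\le m\le n$ and $h\ge1$. By Lemma 1, every $b^j$ belongs to $\mathcal B(s)$. Moreover, $\kappa\le nm^{-1/\xi}\le1/K$, and $h^2/(100m)$ is a constant multiple of $m^{-2s}$. Apply Theorem 1 with $K$ large.

For (ii), use (16) with $m=\lceil(n/\log n)^\xi\rceil$. Then $18m^{1/2-s}\le\tau\le Cm^{1/2-s}$. Thus (14) applies, and (17) gives the bound $Cm^{-2s}$. ∎

Selecting from the data among $L_n=n^{o(1)}$ estimators of the form (4) does not improve the exponent. Indeed, a union bound multiplies the right-hand side of Theorem 1(i) by $L_n$, and it suffices to replace $K$ by $KL_n^2$.

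The threshold $s=1/2$ is exact. For $s\ge1/2$, take $\tau=\max(36,2\sigma)$ and $\lambda^2=c_0\tau^{2-a}(\log n)/n$, neither of which depends on $s$. For large $n$, Proposition 1 and (14) apply with $m=\lceil\lambda^{-2/(2s+1)}\rceil\le2/\lambda$. They give the rate $((\log n)/n)^{2s/(2s+1)}$.

### 3.3. Sparse functions

**Theorem 3.** *Assume (1). For each $\delta\in(0,1)$ there are $c,K>0$ such that, for $K\sqrt n\le m\le n$, every estimator covered by Theorem 2(i) satisfies*
$$\sup_{f_0\in\mathcal S(m)}\mathbf P\Big(\|\hat f-f_0\|_n^2\ge c\,\frac mn\Big(\frac{m^2}n\Big)^{2/a-1}\Big)\ge1-\delta.$$
*If also $m\le n/\log^6n$, Huber's estimator tuned by (16) attains this bound up to a factor $C(\log n)^{2/a}$, with probability tending to one uniformly on $\mathcal S(m)$.*

*Proof.* Apply Theorem 1 with $h=(m^2/(K^2n))^{1/a}$ and $K\ge152$ large, so that $\kappa=K^{-2}$. The upper bound is (17). ∎

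In particular, none of these estimators is uniformly consistent on $\mathcal S(m)$ once $m\ge n^{2/(4-a)}$. Under Cauchy noise, in the range of the theorem, their best squared error is $m^3/n^2$ up to logarithms.

### 3.4. Comparison with the Gaussian rate

It remains to check that these losses come from the procedure (4) rather than from the model. We use a min-max of robust pairwise comparisons, an idea found in [1,2,9], with Huber's clipping [8] at a level that depends on the pair. We make no claim about its computational cost.

Take $\lambda^2=c_0\sigma^{2-a}(\log n)/n$ and define
$$H(f,v)=\frac1n\sum_iv_i\,\psi_{\sigma+|v_i|}(y_i-f_i)-\frac12\|v\|_n^2+\lambda\|f\|_1-\lambda\|f+v\|_1.$$
The function $f\mapsto\max_{\|v\|_1\le\lambda q}H(f,v)$ is continuous and nonnegative. Let $\tilde f$ be the first point of a fixed dense sequence that minimizes it to within $\lambda^2$.

**Proposition 2.** *Assume (1). For large $n$, on the event $E(\sigma,\lambda)$, whose probability tends to one:*

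- *$\|\tilde f-f_0\|_n^2\le Cm(\log n)/n$ if $f_0\in\mathcal S(m)$ and $1\le m\le n/\log^6n$;*
- *$\|\tilde f-f_0\|_n^2\le C((\log n)/n)^{2s/(2s+1)}$ if $f_0\in\mathcal B(s)$, for each fixed $s>0$.*

*Proof.* Let $f_0\in\mathcal A(m,\lambda)$ with $1\le m\le n/\log^6n$, and put $A=3\lambda\sqrt m$. Distinguishing $|e|\le\sigma$ from $|e|>\sigma$ shows that, for all real $e,x$,
$$x\psi_{\sigma+|x|}(e)\le x\psi_\sigma(e)+x^2\mathbf 1_{\{|e|>\sigma\}},$$
$$x\psi_{\sigma+|x|}(e+x)\ge x\psi_\sigma(e)+x^2-2x^2\mathbf 1_{\{|e|>\sigma\}}.$$
The first inequality, the Lipschitz property of clipping, (3) and (15) give, for $\|v\|_1\le\lambda q$,
$$H(f_\star,v)\le A\|v\|_n-\tfrac38\|v\|_n^2\le\tfrac23A^2.$$
Hence $H(\tilde f,v)\le\frac23A^2+\lambda^2\le A^2$ for all such $v$.

Take $v=t(f_\star-\tilde f)$, where $t$ is the largest number in $(0,1]$ for which $\|v\|_1\le\lambda q$. Then $y-\tilde f=\epsilon+(f_0-f_\star)+v/t$. By convexity and (3),
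$$\|\tilde f\|_1-\|\tilde f+v\|_1\ge t\big(\|\tilde f\|_1-\|f_\star\|_1\big)\ge\|v\|_1-2\sqrt m\,\|v\|_n.$$
Since clipping is nondecreasing and 1-Lipschitz, the second pointwise inequality and (15) yield
$$A^2\ge H(\tilde f,v)\ge\tfrac14\|v\|_n^2+\tfrac\lambda2\|v\|_1-A\|v\|_n.$$
Therefore $\|v\|_n\le5A$ and $\|v\|_1\le4A^2/\lambda=36\lambda m<\lambda q$ for large $n$. So $t=1$ and $\|\tilde f-f_0\|_n\le16\lambda\sqrt m$. This proves the first claim. The second follows from (14) with $m=\lceil\lambda^{-2/(2s+1)}\rceil$. ∎

Thus, under (1) and for $0<s<1/2$, every ℓ¹-penalized M-estimator (4) misses the minimax rate on $\mathcal B(s)$ by a power of $n$.
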